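# Stochastic Block Bregman Projection with a Balanced Polyak Stepsize: $K^{-2/3}$ and $K^{-2}$ Rates for Inconsistent Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic block Bregman projection (SBBP) method of Zhang, Chen, Wang and Zhang treats convex feasibility problems whose constraints may be inconsistent. With their decreasing Polyak stepsize it has an ergodic rate $O(K^{-1/2})$, provided the iterates stay bounded. We keep the iteration and the independent sampling, and cap the Polyak stepsize by a rule that stores one scalar counter per constraint. The ergodic rate improves to $O(K^{-2/3})$ without any boundedness assumption. Under the Bregman distance growth condition, the expected Bregman distance from the last iterate to the minimizer set is $O(K^{-2})$, whereas no schedule of the decreasing Polyak stepsize beats order $K^{-1}$ in general. For the usual sampling schemes, our bounds also match the standard stochastic mirror descent bounds, up to absolute constants, at short horizons. The kernel may be nonsmooth. Finally, one additional scaling of the dual variable gives convergence to the regularized bilevel solution in the inconsistent case, which answers a question of those authors.

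## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$, the convex feasibility problem (CFP) asks for a point of $\bigcap_iC_i$. Noisy data often make this intersection empty, and one then minimizes an average of constraint violations [2]. Sampling the constraints makes this approach practical for large $m$ [3]. Bregman projections add a preference for structured solutions, such as sparse ones [4].

Zhang et al. [1] combined these ideas in the bilevel problem
$$
\min_x\ \psi(x)\quad\text{s.t.}\quad x\in\bar X=\arg\min F,\qquad F=\frac1m\sum_{i=1}^mf_i, \tag{1}
$$
where $f_i$ measures the violation of $C_i$. Their SBBP method draws independent batches $J_k$ and iterates
$$
x_{k+1}^*=x_k^*-t_k\sum_{i\in J_k}w_{i,k}\nabla f_i(x_k),\qquad x_{k+1}=\nabla\psi^*(x_{k+1}^*), \tag{2}
$$
with positive weights summing to one. For inconsistent problems they use the decreasing mirror stochastic Polyak stepsize (DecmSPS), which builds on [5–7].

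Their Theorem 2 gives an ergodic $O(K^{-1/2})$ rate under bounded iterates. Under a growth condition, their Theorem 3 gives a contraction with an additive noise term. The fixed point of that recursion stays away from zero as the stepsize vanishes. Convergence to the solution of (1) is left open for inconsistent problems.

In the Euclidean setting, related work has studied boundedness [8], almost sure rates for diminishing Polyak stepsizes [9], and last iterates on unbounded domains [10]. These results do not improve the exponent $1/2$. Faster rates are known for random reshuffling, which gives up independent sampling [11, 12]. Liu [13] recently showed that Euclidean reshuffling dominates independent sampling after any number of epochs. Reshuffled mirror descent is analyzed in [14], for nonconvex stationarity and under regularity conditions on the kernel. Variance reduction [15] can give linear rates, but it replaces the direction in (2) using stored or full gradients.

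We show that (2) attains the reshuffling rates with independent samples and any strongly convex kernel. A constraint that has so far received less than its share of the steps gets the multiplier $3/2$, and every other constraint gets $1/2$. Each step is then biased, but the accumulated noise stays bounded in mean square.

### 1.1 Contributions

- **Stepsize rule.** The balanced Polyak stepsize discards no sample, stores no gradient, and can be run without knowing the smoothness constant.
- **Convergence guarantees.** We prove the $K^{-2/3}$ and $K^{-2}$ rates (Theorems 1 and 3, Corollary 1). The iterates converge almost surely for nonsummable stepsizes with summable cubes (Theorem 2).
- **Bilevel solution.** No positive stepsize rule makes (2) solve (1) in general (Example 2), but an anchored variant does (Theorem 4).

Several ingredients have earlier sources. Capped Polyak stepsizes come from [5, 6]. Participation histories are used to remove bias in federated learning [16, 17], and visit counts are used in [18] to reduce variance by altering the sampling law. Shifting iterates by accumulated optimal gradients follows [11] and the perturbed iterate technique [19]. Moving comparison points appear in [20, 21]. Anchoring is due to Halpern [22]; see [23, 24] for stochastic iterative regularization. To our knowledge, the balancing rule and the resulting rates for (2) are new.

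### 1.2 Organization

Section 2 collects the tools and Section 3 defines the stepsize. Section 4 states the convergence results, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, $\bar F=\min F$ and $\mathcal G(x)=F(x)-\bar F$. The norm is Euclidean, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Conditional expectation given $\mathcal F_k=\sigma(J_0,\dots,J_{k-1})$ is denoted by $\mathbb E_k$. The symbols $c,c_0,c_1$ denote absolute constants, and $c$ may change between occurrences.

### 2.2 Convex analysis and Bregman distance tools

A convex function $f$ with $L$-Lipschitz gradient satisfies
$$
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac{\|\nabla f(x)-\nabla f(z)\|^2}{2L},\qquad \|\nabla f(x)\|^2\le2L\,(f(x)-\inf f). \tag{3}
$$

Let $\psi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex, so that $\nabla\psi^*$ is $1/\mu$-Lipschitz. Put
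$$
V(y,z)=\psi^*(y)-\langle y,z\rangle+\psi(z).
$$
For $x=\nabla\psi^*(y)$, this is the Bregman distance $D_\psi^y(x,z)$. It is convex in $z$, vanishes at $z=x$, and satisfies
$$
V(y,z)\ge\frac\mu2\|x-z\|^2,\qquad V(y+u,z)\le V(y,z)+\langle u,x-z\rangle+\frac{\|u\|^2}{2\mu}. \tag{4}
$$
Together these give
$$
\sqrt{V(y+u,z)}\le\sqrt{V(y,z)}+\|u\|/\sqrt{2\mu}. \tag{5}
$$

### 2.3 Probability results

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$.

We also use the Robbins–Siegmund theorem [25]. Let $Z_k,a_k,b_k,h_k$ be nonnegative and adapted, with $\mathbb E_kZ_{k+1}\le(1+a_k)Z_k+b_k-h_k$ and $\sum(a_k+b_k)<\infty$ almost surely. Then, almost surely, $Z_k$ converges and $\sum h_k<\infty$.

## 3 The proposed algorithmic framework

The proofs for this section are in Appendix A.

### 3.1 Stochastic reformulation

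**Assumption 1.** The set $\bar X$ is nonempty, and $\psi:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex. Each $f_i$ is convex, has an $L$-Lipschitz gradient, and has a known lower bound $l_i$.

For the usual nonnegative deviation functions one takes $l_i=0$.

**Assumption 2.** The batches $J_k\subset[m]$ are independent, $|J_k|=\tau$, and $\mathbb P(i\in J_k)=p:=\tau/m$ for all $i$. We set $N=1/p$.

Let $\hat x$ be the solution of (1), and define
$$
g_i=\nabla f_i(\hat x),\qquad \varphi_i(x)=f_i(x)-f_i(\hat x)-\langle g_i,x-\hat x\rangle .
$$
Then $\sum_ig_i=0$, $\varphi_i\ge0$ and $\frac1m\sum_i\varphi_i=\mathcal G$. Hence every $\varphi_i$ and $\nabla\varphi_i$ vanishes on $\bar X$. The functions $\varphi_i$ thus form a consistent problem, and the vectors $g_i$ carry all the inconsistency.

**Definition 1.** Let $\sigma_\tau^2=\bar F-\frac1m\sum_il_i$ and $\sigma_*^2=\frac1m\sum_i\|g_i\|^2$. The noise level $\sigma^2$ depends on the sampling scheme.

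- For *uniform sampling* among all subsets of size $\tau$, set $\sigma^2=\sigma_*^2/\tau$.
- For *partition sampling* among $N$ fixed disjoint blocks, set $\sigma^2=\mathbb E\|\frac1\tau\sum_{i\in J_0}g_i\|^2$.
- For any other sampling satisfying Assumption 2, set $\sigma^2=N\sigma_*^2$.

### 3.2 The choice of stepsize $t_k$

Let $\chi_{i,k}$ be the indicator of $i\in J_k$. Starting from $r_{i,0}=0$, define multipliers and counters by
$$
\omega_{i,k}=\begin{cases}3/2,&r_{i,k}>0,\\ 1/2,&r_{i,k}\le0,\end{cases}\qquad r_{i,k+1}=r_{i,k}+p-\omega_{i,k}\chi_{i,k}. \tag{6}
$$
Fix a nonincreasing positive sequence $(s_k)$. The *balanced Polyak stepsize* and its weights are
$$
\Omega_k=\frac1\tau\sum_{i\in J_k}\omega_{i,k},\qquad w_{i,k}=\frac{\omega_{i,k}}{\tau\Omega_k},\qquad
t_k=\min\left\{\mu\,\frac{f_{J_k}(x_k)-l_{J_k}}{\|\nabla f_{J_k}(x_k)\|^2},\ \Omega_ks_k\right\}. \tag{7}
$$
A subscript $J_k$ denotes the average with weights $w_{i,k}$. The ratio is $+\infty$ when its denominator vanishes. We run (2) with (7) from any $x_0$ and $x_0^*\in\partial\psi(x_0)$.

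Since $r_{i,k}=kp-\sum_{j<k}\omega_{i,j}\chi_{i,j}$, only the sampled entries need updating, at cost $O(\tau)$. For $\tau=1$ and for partition sampling, the weights remain $1/\tau$. In those cases only the scalar $t_k$ differs from the method analyzed in [1].

For the analysis, put
$$
\tilde s_k=\min\Big\{s_k,\frac\mu{3L}\Big\},\qquad k_0=\inf\Big\{k:s_k\le\frac\mu{3L}\Big\},\qquad \xi_k=\frac1\tau\sum_{i=1}^mr_{i,k}g_i .
$$
Assumptions 1 and 2 are in force from now on.

**Lemma 1.** For nonnegative $\mathcal F_k$-measurable numbers $a_1,\dots,a_m$,
$$
\frac{\tilde s_k}{2m}\sum_ia_i\le\mathbb E_k[t_ka_{J_k}]\le\frac{3s_k}{2m}\sum_ia_i. \tag{8}
$$
For $k\ge k_0$ we have $t_k=\Omega_ks_k\le\mu/(2L)$ and
$$
t_k\nabla f_{J_k}(x_k)=t_k\nabla\varphi_{J_k}(x_k)-s_k(\xi_{k+1}-\xi_k). \tag{9}
$$

If all multipliers were $1$, then $\xi_k$ would be a random walk. The rule (6) confines it.

**Lemma 2.** We have $\sup_k\mathbb E\|\xi_k\|^3<\infty$ and
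$$
\mathbb E\|\xi_k\|^2\le36N\sigma^2,\qquad \mathbb E\|\xi_{k+1}-\xi_k\|^2\le\frac92\sigma^2,\qquad \mathbb E\|\mathbb E_k(\xi_{k+1}-\xi_k)\|^2\le\frac{\sigma^2}{2N}. \tag{10}
$$
Moreover, $\|\xi_k-\xi_j\|_{L^2}\le12\sigma\sqrt{\min\{k-j,N\}}$ for $j\le k$.

**Lemma 3 (basic descent lemma).** Let $z\in\bar X$ and $\zeta\in\mathbb R^n$ be $\mathcal F_k$-measurable.

(a) For every $k$,
$$
\mathbb E_kV(x_{k+1}^*,z)\le V(x_k^*,z)-\frac{\tilde s_k}4\mathcal G(x_k)+\frac32s_k\sigma_\tau^2.
$$

(b) For $k\ge k_0$,
$$
\mathbb E_kV\big(x_k^*-\zeta-t_k\nabla\varphi_{J_k}(x_k),z\big)\le V(x_k^*-\zeta,z)-\frac{s_k}2\mathcal G(x_k)+\frac{3Ls_k}{2\mu^2}\|\zeta\|^2 .
$$

We will apply (b) with $\zeta$ of order $s_k$. The error per step is then cubic in the stepsize.

## 4 Convergence analysis

The proofs for this section are in Appendix B. We use
$$
\mathcal D_k=\mathbb E\min_{z\in\bar X}V(x_k^*,z),\qquad G_k=\mathbb E\,\mathcal G(x_k),\qquad \bar x_K=\frac1K\sum_{k<K}x_k,
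$$
and the noise function
$$
\mathcal E(s)=\frac{\sigma^2s}{\mu}\min\Big\{1,\frac{LNs}{\mu}\Big\}.
$$

### 4.1 The key estimate

**Lemma 4.** Let $k_0\le j<K$, $s=s_j$ and $M=K-j$, and suppose that $s_{K-1}\ge s/2$. For an absolute constant $c_0\ge1$,
$$
s\sum_{k=j}^{K-1}G_k\le c_0\big(\mathcal D_j+Ms\,\mathcal E(s)\big),\qquad
\mathcal D_K\le c_0\big(\mathcal D_j+(Ms+\mu/L)\,\mathcal E(s)\big). \tag{11}
$$

When $LNs\le\mu$, this follows from Lemma 3(b). For larger steps, we must show that the bias introduced by (6) costs no more than ordinary sampling noise. Nonexpansiveness of gradient steps, a standard Euclidean tool, is not available for a general kernel. We instead compare $x_k$ with a moving average of its own past.

### 4.2 Convergence without a growth condition

**Theorem 1 (sublinear convergence).** If $s_k\equiv s\le\mu/(3L)$, then for every $K\ge1$,
$$
\mathbb E[F(\bar x_K)-\bar F]\le c_0\Big(\frac{\mathcal D_0}{sK}+\mathcal E(s)\Big).
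$$
In particular, if $\mathcal D_0>0$, a suitable choice of $s$ gives
$$
\mathbb E[F(\bar x_K)-\bar F]\le c\left(\frac{L\mathcal D_0}{\mu K}+\min\left\{\sqrt{\frac{\sigma^2\mathcal D_0}{\mu K}},\ \Big(\frac{LN\sigma^2\mathcal D_0^2}{\mu^2K^2}\Big)^{1/3}\right\}\right). \tag{12}
$$

**Remark 1.** The bound involves only the initial distance, while [1, Theorem 2] involves the largest distance along the run. Any $s$ proportional to $K^{-1/3}$ gives the order $K^{-2/3}$ as $K\to\infty$.

The first entry of the minimum is the standard stochastic mirror descent rate, for partition sampling and for uniform sampling with $\tau\le m/2$. For $\tau=1$ and the Euclidean kernel, the second entry is the rate of random reshuffling [11, 12].

The next result requires neither $L$ nor the horizon.

**Theorem 2 (decreasing stepsizes).** For every nonincreasing positive $(s_k)$ and every $K\ge1$,
$$
\mathbb E[F(\bar x_K)-\bar F]\le\frac{c}{K\tilde s_{K-1}}\left(\mathcal D_0+\sigma_\tau^2\!\!\sum_{k<\min\{k_0,K\}}\!\!s_k+\frac{N\sigma^2\tilde s_0^2}{\mu}+\frac{LN\sigma^2}{\mu^2}\sum_{k_0\le k<K}s_k^3\right).
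$$
If $\sum s_k=\infty$ and $\sum s_k^3<\infty$, then $x_k$ converges almost surely to a random point of $\bar X$.

For any $s_0>0$, the schedule $s_k=s_0(k+1)^{-1/3}$ therefore gives $O(K^{-2/3}\log K)$. The inverse square root schedule used in [1] gives $O(K^{-1/2})$ together with almost sure convergence of the iterates.

### 4.3 Convergence under the growth condition

**Assumption 3 (Bregman distance growth condition, as in [1]).** There is $\gamma>0$ such that $\mathcal G(x)\ge\gamma\min_{z\in\bar X}V(x^*,z)$ for all $x$ and $x^*\in\partial\psi(x)$. Decreasing $\gamma$ if necessary, we take $\gamma\le L/\mu$.

Theorem 3 and Corollary 1 use this inequality only at the pairs $(x_k,x_k^*)$.

**Theorem 3 (linear convergence up to a vanishing term).** Let Assumption 3 hold. If $k_0\le j<K$ and $s_{K-1}\ge s_j/2$, then
$$
\mathcal D_K\le c_1\exp\Big(-\frac{\gamma s_j(K-j)}{c_1}\Big)\mathcal D_j+\frac{c_1}{\gamma}\mathcal E(s_j).
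$$

**Corollary 1.** Let Assumption 3 hold.

(a) There is an absolute constant $A$ such that $s_k=\frac{A}{\gamma(k+k_*)}$, with $k_*=\lceil 3AL/(\gamma\mu)\rceil$, gives for all $K\ge1$
$$
\mathcal D_K\le c\left(\Big(\frac{k_*}{K+k_*}\Big)^3\mathcal D_0+\min\Big\{\frac{\sigma^2}{\gamma^2\mu K},\ \frac{LN\sigma^2}{\gamma^3\mu^2K^2}\Big\}\right).
$$

(b) If $s_k\to0$, $ks_k\to\infty$ and $s_{2k}\ge s_k/2$, then $\mathcal D_K=O(s_K^2)$. In particular, any $s_k$ proportional to $\log(k+3)/(k+3)$ gives $\mathcal D_K=O(K^{-2}\log^2K)$, with no knowledge of $L$, $\gamma$ or $\sigma$.

**Remark 2.** The interpolation rates of [1] are retained. If $\sigma_\tau=0$ and $s_k$ is any constant, Lemma 3(a) gives the ergodic bound $4\mathcal D_0/(K\tilde s_0)$. Under Assumption 3 it also gives $\mathcal D_K\le(1-\gamma\tilde s_0/4)^K\mathcal D_0$.

A classical computation shows that no sharper analysis of DecmSPS could yield Corollary 1.

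**Example 1.** Take $\psi(x)=x^2/2$, $f_{1,2}(x)=(x\mp1)^2/2$, $l_i=0$, $\tau=1$ and $x_0=1/2$. The Polyak ratio equals $1/2$, so DecmSPS produces deterministic stepsizes. Then $u_k=\mathbb Ex_k^2$ satisfies
$$
u_{k+1}=(1-t_k)^2u_k+t_k^2\ge\frac{u_k}{1+u_k}.
$$
Hence $\mathcal D_K\ge1/(2K+8)$ for every schedule.

Table 1 summarizes the comparison.

| Setting | DecmSPS [1] | Balanced stepsize (7) |
|---|---|---|
| Convex, ergodic gap | $O(K^{-1/2})$, assuming bounded iterates | $O(K^{-2/3})$; anytime $O(K^{-2/3}\log K)$ |
| Growth condition, $\mathcal D_K$ | $\Omega(K^{-1})$ in Example 1 | $O(K^{-2})$; untuned $O(K^{-2}\log^2K)$ |

*Table 1: Rates for inconsistent problems.*

### 4.4 Convergence to the bilevel solution

Changing the stepsize alone cannot select $\hat x$ in general.

**Example 2.** In $\mathbb R^3$ take $\psi=\frac12\|\cdot\|^2$, $f_i=\frac12\operatorname{dist}^2(\cdot,C_i)$, $\tau=1$, $x_0=0$ and
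$$
C_1=\{(a,b,1):a\ge2\},\qquad C_2=\{(a,b,-1):a+b\ge1\}.
$$
Then $\hat x=(2,0,0)$. Under (2) with positive stepsizes, the second coordinate never decreases. It becomes positive if $J_0=\{2\}$. Thus $x_k\not\to\hat x$ with probability at least $1/2$.

We therefore replace the dual update in (2) by
$$
x_{k+1}^*=(1-\beta_k)\big(x_k^*-t_k\nabla f_{J_k}(x_k)\big),\qquad \beta_k=\frac1{k+2}. \tag{13}
$$

**Theorem 4.** Run (13) with (7) and $s_k=s_0/\sqrt{k+1}$, for any $s_0>0$. Then
$$
\frac\mu2\,\mathbb E\|x_K-\hat x\|^2\le\mathbb EV(x_K^*,\hat x)\longrightarrow0 .
$$
If Assumption 3 also holds, then $\mathbb EV(x_K^*,\hat x)=O(K^{-1/2})$.

By comparison, [1, Proposition 1] requires consistency, a smooth kernel and strongly convex $f_i$.

## 5 Application examples

### 5.1 Inconsistent linear systems

Let the matrix $\mathbf A$ have unit rows $a_i^T$. Take $f_i(x)=\frac12(a_i^Tx-b_i)^2$, $\psi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ and $x_0^*=0$. Then (2) is a block sparse Kaczmarz method. Let $\bar b$ be the projection of $b$ onto the range of $\mathbf A$, and assume $\bar b\neq0$. We have $\mathcal G(x)=\|\mathbf Ax-\bar b\|^2/(2m)$.

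By [26, Lemma 3.1], there is $\eta>0$ with $\|\mathbf Ax-\bar b\|^2\ge\eta V(x^*,\hat x)$ whenever $x^*\in\partial\psi(x)\cap\mathcal R(\mathbf A^T)$. Every $x_k^*$ lies in $\mathcal R(\mathbf A^T)$, so the growth condition holds along the run. Moreover, $\langle x_k^*,\cdot\rangle$ is constant on $\bar X$, so $\hat x$ minimizes $V(x_k^*,\cdot)$ there. Corollary 1(a) gives
$$
\mathbb E\|x_K-\hat x\|^2=O(K^{-2})
$$
without anchoring, using only independently sampled rows. For comparison, tail-averaged Kaczmarz has rate $O(K^{-1})$ when $\lambda=0$ [27]. The linearly convergent extended method [28] also needs access to columns.

### 5.2 Split feasibility problems

For constraints $\mathbf A_ix\in Q_i$, take $f_i(x)=\frac12\operatorname{dist}^2(\mathbf A_ix,Q_i)$ and $l_i=0$. Assumption 1 holds with $L=\max_i\|\mathbf A_i\|^2$ whenever $F$ has a minimizer. Theorems 2 and 4 then apply with no consistency or regularity condition, and the norms $\|\mathbf A_i\|$ need not be computed.

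## 6 Conclusion

One scalar counter per constraint improves the rates of SBBP on inconsistent problems to $K^{-2/3}$ and $K^{-2}$, and an anchored variant converges to the bilevel solution. The acceleration relies on a finite family of constraints whose indices are observed. Our absolute constants are large and have not been optimized, and we have not tested the method numerically. We also do not claim that the rate in Theorem 4 is optimal.

## Appendix A The proofs in Section 3

### The proof of Lemma 1

By (3), the ratio in (7) is at least $\mu/(2L)\ge\Omega_k\tilde s_k$. Hence $\Omega_k\tilde s_k\le t_k\le\Omega_ks_k$, that is,
$$
\tilde s_k\omega_{i,k}/\tau\le t_kw_{i,k}\le s_k\omega_{i,k}/\tau\qquad(i\in J_k).
$$
Since $\omega_{i,k}\in[1/2,3/2]$ and $\mathbb E_k\chi_{i,k}=\tau/m$, this proves (8).

For $k\ge k_0$ the two bounds coincide, and $t_k=\Omega_ks_k\le\mu/(2L)$. From (6) and $\sum_ig_i=0$,
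$$
\xi_{k+1}-\xi_k=-\frac1\tau\sum_i\omega_{i,k}\chi_{i,k}g_i. \tag{14}
$$
Together with $\nabla f_i=\nabla\varphi_i+g_i$, this gives (9). ∎

### The proof of Lemma 2

Fix $i$ and drop it from the notation. If $r_k>0$, go back to the last time the counter was nonpositive. Its next value was at most $1$. If $r_k\le0$, go back to the last time it was positive, or to time $0$ if there is no such time. A step from a positive value ends above $-3/2$. Therefore
$$
r_k\le1+\max_{0\le j\le k}\sum_{l=j}^{k-1}\Big(p-\frac32\chi_l\Big),\qquad -r_k\le\frac32+\max_{0\le j\le k}\sum_{l=j}^{k-1}\Big(\frac12\chi_l-p\Big).
$$
The $\chi_l$ are independent Bernoulli variables with mean $p$, and
$$
\mathbb Ee^{(p-3\chi_l/2)/2}\le e^{p(e^{-3/4}-1/2)}\le1,\qquad \mathbb Ee^{2(\chi_l/2-p)}\le e^{p(e-3)}\le1.
$$
Apply Ville's inequality to the exponentials of these sums, read backwards from $k$. For $u\ge0$ it gives
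$$
\mathbb P(r_k>1+u)\le e^{-u/2},\qquad \mathbb P(r_k<-3/2-u)\le e^{-2u}.
$$
All moments of $r_k$ are thus bounded uniformly in $k$. Integrating the tails gives $\mathbb Er_k^2\le13+17/4<18$.

Up to sign, the three vectors in (10) have the form $\frac1\tau\sum_ia_ig_i$, with
$$
a_i=r_{i,k},\qquad a_i=\omega_{i,k}\chi_{i,k},\qquad a_i=p(\omega_{i,k}-1),
$$
respectively. The corresponding values of $\mathbb Ea_i^2$ are at most $18$, $9p/4$ and $p^2/4$.

Under uniform sampling each family $(a_i)$ is exchangeable. Since $\sum_ig_i=0$,
$$
\mathbb E\Big\|\sum_ia_ig_i\Big\|^2=(\mathbb Ea_1^2-\mathbb Ea_1a_2)\sum_i\|g_i\|^2\le2m\sigma_*^2\,\mathbb Ea_1^2,
$$
which gives (10). (For $m=1$ all three vectors vanish.) Under partition sampling, the indices of a block share one counter. The same computation then applies with batch size one to the $N$ block averages of the $g_i$. For any other sampling, the Cauchy–Schwarz inequality bounds the three quantities by $18N^2\sigma_*^2$, $\frac94\sigma_*^2$ and $\frac14\sigma_*^2$. These bounds imply (10).

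Finally, let $M=k-j$. If $M\ge N$, use the first bound in (10) twice. If $M<N$, split each increment into its conditional mean and a martingale difference. This gives
$$
\|\xi_k-\xi_j\|_{L^2}\le\frac{M\sigma}{\sqrt{2N}}+\sigma\sqrt{\frac{9M}2}\le3\sigma\sqrt M. \qquad ∎
$$

### The proof of Lemma 3

(a) By (4), convexity and the first entry of the minimum in (7),
$$
V(x_{k+1}^*,z)\le V(x_k^*,z)-\frac{t_k}2\big(f_{J_k}(x_k)-l_{J_k}\big)+t_k\big(f_{J_k}(z)-l_{J_k}\big).
$$
Apply (8) to the last two terms and use $\frac1m\sum_il_i\le\bar F$.

(b) Put $d_k=\nabla\varphi_{J_k}(x_k)$. Since $\varphi_{J_k}$ is nonnegative and vanishes at $z$, (3) gives
$$
\langle d_k,x_k-z\rangle\ge\varphi_{J_k}(x_k)+\frac{\|d_k\|^2}{2L},\qquad \frac{\|d_k\|^2}{2L}\le\varphi_{J_k}(x_k). \tag{15}
$$
We also have $\|\nabla\psi^*(x_k^*-\zeta)-x_k\|\le\|\zeta\|/\mu$ and $t_k\le\mu/(2L)$. Hence (4) yields
$$
\begin{aligned}
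V(x_k^*-\zeta-t_kd_k,z)-V(x_k^*-\zeta,z)
&\le-t_k\varphi_{J_k}(x_k)+t_k\Big(\frac{\|d_k\|\|\zeta\|}\mu-\frac{\|d_k\|^2}{4L}\Big)\\
&\le-t_k\varphi_{J_k}(x_k)+\frac{t_kL}{\mu^2}\|\zeta\|^2 .
\end{aligned}
$$
Now apply (8) and $t_k\le3s_k/2$. ∎

## Appendix B The proofs in Section 4

### The proof of Lemma 4

Let $z$ minimize $V(x_j^*,\cdot)$ over $\bar X$. It is $\mathcal F_j$-measurable. Put
$$
d_k=\nabla\varphi_{J_k}(x_k),\qquad \delta_k=s_k(\xi_{k+1}-\xi_k),\qquad \zeta_k=\sum_{l=j}^{k-1}\delta_l .
$$
By (9), $x_{k+1}^*=x_k^*-t_kd_k+\delta_k$. For $k>j$, summation by parts gives
$$
\zeta_k=s_{k-1}(\xi_k-\xi_j)+\sum_{l=j+1}^{k-1}(s_{l-1}-s_l)(\xi_l-\xi_j).
$$
The coefficients are nonnegative and sum to $s$. Lemma 2 therefore implies
$$
\|\zeta_k\|_{L^2}\le12s\sigma\sqrt{\min\{M,N\}}\qquad(j\le k\le K). \tag{16}
$$

**Case 1: $LNs\le\mu$.** We have $x_{k+1}^*-\zeta_{k+1}=x_k^*-\zeta_k-t_kd_k$. Summing Lemma 3(b) with $\zeta=\zeta_k$ gives
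$$
\mathbb EV(x_K^*-\zeta_K,z)+\frac s4\sum_{k=j}^{K-1}G_k\le\mathcal D_j+216Ms\,\mathcal E(s).
$$
By (5) and (16), $\mathcal D_K\le2\,\mathbb EV(x_K^*-\zeta_K,z)+144(\mu/L)\mathcal E(s)$. These two bounds prove (11).

**Case 2: $LNs>\mu$.** Here $s\mathcal E(s)=s^2\sigma^2/\mu$. Define
$$
z_{j-1}=z,\qquad z_k=(1-p)z_{k-1}+px_k\quad(k\ge j).
$$
By convexity, $V(x_k^*,z_k)\le(1-p)V(x_k^*,z_{k-1})$. Likewise $\mathcal G(z_k)\le p\sum_{l=j}^k(1-p)^{k-l}\mathcal G(x_l)$, so
$$
\sum_{k=j}^{K-1}\mathcal G(z_k)\le\sum_{k=j}^{K-1}\mathcal G(x_k). \tag{17}
$$
Since $t_k\le\mu/(2L)$,
$$
\frac{\|\delta_k-t_kd_k\|^2}{2\mu}\le\frac{t_k\|d_k\|^2}{2L}+\frac{\|\delta_k\|^2}\mu .
$$
We apply (4) with the comparison points $z$ and $z_k$. For $z$ we use the first inequality in (15). For $z_k$ we use convexity of $\varphi_{J_k}$ and the second inequality in (15). This gives
$$
\begin{aligned}
V(x_{k+1}^*,z)&\le V(x_k^*,z)-t_k\varphi_{J_k}(x_k)+\langle\delta_k,x_k-z\rangle+\|\delta_k\|^2/\mu,\\
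V(x_{k+1}^*,z_k)&\le(1-p)V(x_k^*,z_{k-1})+t_k\varphi_{J_k}(z_k)+\langle\delta_k,x_k-z_k\rangle+\|\delta_k\|^2/\mu.
\end{aligned} \tag{18}
$$

Consider the potential
$$
\Phi_k=V(x_k^*,z)+\frac1{12}V(x_k^*,z_{k-1})-\langle\zeta_k,z_{k-1}-z\rangle .
$$
Write $v_k=x_k-z_{k-1}$, so that $x_k-z_k=(1-p)v_k$. In one step, the last term of $\Phi_k$ changes by $-\langle\delta_k,z_k-z\rangle-p\langle\zeta_k,v_k\rangle$. Using (18) and $V(x_k^*,z_{k-1})\ge\frac\mu2\|v_k\|^2$, we obtain
$$
\begin{aligned}
\Phi_{k+1}-\Phi_k\le{}&-t_k\varphi_{J_k}(x_k)+\frac{t_k}{12}\varphi_{J_k}(z_k)+\frac{13}{12\mu}\|\delta_k\|^2\\
&+\Big\langle\frac{13}{12}(1-p)\delta_k-p\zeta_k,\ v_k\Big\rangle-\frac{p\mu}{24}\|v_k\|^2 .
\end{aligned}
$$

The vectors $v_k$ and $\zeta_k$ are $\mathcal F_k$-measurable. The conditional expectation of the second line is therefore at most $6\|b_k\|^2/(p\mu)$, where $b_k=\frac{13}{12}(1-p)\mathbb E_k\delta_k-p\zeta_k$. By (10) and (16), $\|b_k\|_{L^2}\le13s\sigma\sqrt p$. Applying (8) and (10) to the first line gives
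$$
\mathbb E\Phi_{k+1}-\mathbb E\Phi_k\le-\frac s4G_k+\frac s8\,\mathbb E\mathcal G(z_k)+1020\,\frac{s^2\sigma^2}\mu. \tag{19}
$$

At the first endpoint, $\mathbb E\Phi_j=\frac{13}{12}\mathcal D_j$. At the last endpoint, Young's inequality gives
$$
\langle\zeta_K,z_{K-1}-z\rangle\le\frac\mu4\|x_K-z\|^2+\frac\mu{24}\|x_K-z_{K-1}\|^2+\frac7\mu\|\zeta_K\|^2 .
$$
Thus $\Phi_K\ge\frac12V(x_K^*,z)-7\|\zeta_K\|^2/\mu$. Summing (19) and using (16) and (17), we conclude that
$$
\frac12\mathcal D_K+\frac s8\sum_{k=j}^{K-1}G_k\le\frac{13}{12}\mathcal D_j+2028Ms\,\mathcal E(s).
$$
This proves (11). ∎

### The proof of Theorem 1

The first bound follows from Lemma 4 with $j=0$ and Jensen's inequality. For (12), take $s=\min\{\mu/(3L),s'\}$, where
$$
s'=\max\left\{\Big(\frac{\mu\mathcal D_0}{\sigma^2K}\Big)^{1/2},\Big(\frac{\mu^2\mathcal D_0}{LN\sigma^2K}\Big)^{1/3}\right\}
$$
and $s'=\infty$ if $\sigma=0$. Then $\mathcal D_0/(s'K)$ equals the minimum in (12), and $\mathcal E(s)\le\mathcal D_0/(s'K)$. Since $1/s\le3L/\mu+1/s'$, the claim follows. ∎

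### The proof of Theorem 2

Let $\pi_k=0$ for $k<k_0$ and $\pi_k=s_k$ otherwise. Put $a_k=|\pi_k-\pi_{k+1}|$, so that $\sum a_k\le2\tilde s_0$. Define
$$
y_k=x_k^*-\pi_k\xi_k,\qquad y_k^+=x_{k+1}^*-\pi_k\xi_{k+1},
$$
and fix $z\in\bar X$. Use Lemma 3(a) for $k<k_0$, and use (9) and Lemma 3(b) with $\zeta=s_k\xi_k$ for $k\ge k_0$. Together with (5), this gives
$$
\mathbb E_kV(y_k^+,z)\le V(y_k,z)-\frac{\tilde s_k}4\mathcal G(x_k)+e_k,\qquad
\sqrt{V(y_{k+1},z)}\le\sqrt{V(y_k^+,z)}+\frac{a_k\|\xi_{k+1}\|}{\sqrt{2\mu}}. \tag{20}
$$
Here $e_k=\frac32s_k\sigma_\tau^2$ for $k<k_0$, and $e_k=\frac{3L}{2\mu^2}s_k^3\|\xi_k\|^2$ otherwise.

Set $U_k=\mathbb EV(y_k,z)+\frac14\sum_{l<k}\tilde s_lG_l$. Note that $(\sqrt a+\varepsilon)^2+b\le(\sqrt{a+b}+\varepsilon)^2$ for $a,b,\varepsilon\ge0$. With Minkowski's inequality and (10), the bounds (20) then imply
$$
\sqrt{U_{k+1}}\le\sqrt{U_k+\mathbb Ee_k}+a_k\sigma\sqrt{18N/\mu}.
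$$
By induction,
$$
\sqrt{U_K}\le\Big(V(x_0^*,z)+\sum_{k<K}\mathbb Ee_k\Big)^{1/2}+2\tilde s_0\sigma\sqrt{18N/\mu}.
$$
Choose $z$ with $V(x_0^*,z)=\mathcal D_0$. The first assertion follows from (10) and $\mathbb E\mathcal G(\bar x_K)\le4U_K/(K\tilde s_{K-1})$.

Now suppose that $\sum s_k=\infty$ and $\sum s_k^3<\infty$. Then $k_0<\infty$, and (20) gives
$$
\mathbb E_kV(y_{k+1},z)\le(1+a_k)\big(V(y_k,z)+e_k\big)-\frac{\tilde s_k}4\mathcal G(x_k)+\frac{a_k+a_k^2}{2\mu}\mathbb E_k\|\xi_{k+1}\|^2 .
$$
The error terms have summable expectations. By the Robbins–Siegmund theorem, almost surely $V(y_k,z)$ converges and $\liminf\mathcal G(x_k)=0$. Since $\sum s_k^3\,\mathbb E\|\xi_k\|^3<\infty$, we also have $s_k\xi_k\to0$ almost surely. By (5), $V(x_k^*,z)$ converges almost surely.

Work on the event of probability one where this holds for all $z$ in a countable dense subset of $\bar X$. By (4), $(x_k)$ is bounded. So is $(x_k^*)$, because a finite convex function has bounded subgradients on bounded sets. The functions $V(x_k^*,\cdot)$ are therefore equicontinuous, and $V(x_k^*,z)$ converges for every $z\in\bar X$.

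Some subsequence of $(x_k)$ converges to a point $x_\infty\in\bar X$. Along it,
$$
V(x_k^*,x_\infty)=\psi(x_\infty)-\psi(x_k)-\langle x_k^*,x_\infty-x_k\rangle\to0 .
$$
The whole sequence $V(x_k^*,x_\infty)$ thus tends to zero, and (4) gives $x_k\to x_\infty$. ∎

### The proof of Theorem 3

Write $s=s_j$ and $\mathcal E=\mathcal E(s)$. Lemma 4 applies to every pair $a<b$ in $[j,K]$. Since $G_k\ge\gamma\mathcal D_k$, $s/2\le s_a\le s$ and $\mu/L\le1/\gamma$, it gives
$$
\frac{\gamma s}2\sum_{k=a}^{b-1}\mathcal D_k\le c_0\big(\mathcal D_a+(b-a)s\mathcal E\big),\qquad
\mathcal D_b\le c_0\big(\mathcal D_a+((b-a)s+1/\gamma)\mathcal E\big). \tag{21}
$$
Let $M=\lceil4c_0^2/(\gamma s)\rceil$. As $\gamma s\le1/3$, we have $Ms\le5c_0^2/\gamma$.

Suppose $a+M\le K$. The first inequality in (21) provides $k\in[a,a+M)$ with
$$
\mathcal D_k\le\frac{\mathcal D_a}{2c_0}+\frac{2c_0\mathcal E}\gamma .
$$
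The second inequality, applied from $k$ to $a+M$, then gives $\mathcal D_{a+M}\le\frac12\mathcal D_a+c\mathcal E/\gamma$.

Iterate this bound over the complete intervals of length $M$, of which there are at least $\gamma s(K-j)/(5c_0^2)-1$. Apply the second inequality in (21) to the remaining interval. ∎

### The proof of Corollary 1

(a) Choose $A>0$ with $c_1e^{-A/c_1}\le1/8$. The choice of $k_*$ gives $k_0=0$. Put $K_l=k_*(2^l-1)$, so that $s_{K_l}=2^{-l}s_0$ and $\gamma s_{K_l}(K_{l+1}-K_l)=A$. Theorem 3 gives
$$
\mathcal D_{K_{l+1}}\le\frac18\mathcal D_{K_l}+\frac{c_1}\gamma\mathcal E(s_{K_l}). \tag{22}
$$
Since $\mathcal E(2s)\le4\mathcal E(s)$, induction yields $\mathcal D_{K_l}\le8^{-l}\mathcal D_0+8c_1\mathcal E(s_{K_l})/\gamma$. One more application of Theorem 3 covers $K_l<K<K_{l+1}$.

(b) Take $K_l=2^l$. Since $k_0<\infty$ and $ks_k\to\infty$, inequality (22) holds for all large $l$. The same induction gives $\mathcal D_{K_l}=O(8^{-l}+s_{K_l}^2)$. This is $O(s_{K_l}^2)$ because $s_{K_l}\ge2^{-l}s_1$. Intermediate values of $K$ are covered as in (a). ∎

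### The proof of Theorem 4

By optimality of $\hat x$, there is $q\in\partial\psi(\hat x)$ with $\langle q,z-\hat x\rangle\ge0$ for all $z\in\bar X$. For $T>0$ define
$$
\Theta(x)=-\langle q,x-\hat x\rangle-\frac\mu4\|x-\hat x\|^2,\qquad \rho(T)=\max_x\{\Theta(x)-T\mathcal G(x)\}\ge0 .
$$
The maximizers lie in the compact set $\{\Theta\ge0\}$ and satisfy $\mathcal G=O(1/T)$. As $T\to\infty$, their cluster points lie in $\bar X$, where $\Theta\le0$. Hence $\rho(T)\to0$.

We also have $\Theta(x)\le\|q\|\operatorname{dist}(x,\bar X)$. Under Assumption 3, $\mathcal G(x)\ge\frac{\gamma\mu}2\operatorname{dist}^2(x,\bar X)$, so in that case
$$
\rho(T)\le\frac{\|q\|^2}{2\gamma\mu T}. \tag{23}
$$

Lemmas 1, 2 and 3(b) remain valid for (13), since their proofs do not use how $x_k^*$ was produced from the past. In what follows $k\ge k_0$, and the constants in $O(\cdot)$ may depend on the problem. Put
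$$
y_k=x_k^*-s_k\xi_k,\qquad y_k^+=y_k-t_k\nabla\varphi_{J_k}(x_k),\qquad y_k'=(1-\beta_k)y_k^+,\qquad x_k'=\nabla\psi^*(y_k'),
$$
and let $B_k=\mathbb EV(y_k,\hat x)-s_kG_k/2$. Lemmas 2 and 3(b) give
$$
\mathbb EV(y_k^+,\hat x)\le B_k+O(k^{-3/2}). \tag{24}
$$

Next,
$$
\psi^*(y_k')=(1-\beta_k)\langle y_k^+,x_k'\rangle-\psi(x_k')\le(1-\beta_k)\psi^*(y_k^+)-\beta_k\psi(x_k'),
$$
and therefore
$$
V(y_k',\hat x)\le(1-\beta_k)V(y_k^+,\hat x)+\beta_k\big(\psi(\hat x)-\psi(x_k')\big). \tag{25}
$$

By (9) and (13), $y_k'=x_{k+1}^*-(1-\beta_k)s_k\xi_{k+1}$. Thus $h_k:=\|x_k'-x_{k+1}\|\le s_k\|\xi_{k+1}\|/\mu$. Strong convexity of $\psi$ gives
$$
\psi(\hat x)-\psi(x_k')\le\Theta(x_{k+1})+\|q\|h_k+\frac\mu2h_k^2 .
$$
Set $T_k=s_{k+1}/(4\beta_k)$, which has order $\sqrt k$. Then
$$
\mathbb E[\psi(\hat x)-\psi(x_k')]\le T_kG_{k+1}+\rho(T_k)+O(k^{-1/2}). \tag{26}
$$

Finally, $y_{k+1}-y_k'=((1-\beta_k)s_k-s_{k+1})\xi_{k+1}$ has $L^2$ norm $O(k^{-3/2})$. By (5) and Young's inequality,
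$$
\mathbb EV(y_{k+1},\hat x)\le(1+\beta_k/4)\,\mathbb EV(y_k',\hat x)+O(k^{-2}).
$$
Combine this with (24)–(26), and note that $(1+\beta_k/4)\beta_kT_k\le s_{k+1}/2$. The positive parts $B_k^+=\max\{B_k,0\}$ satisfy
$$
B_{k+1}^+\le\Big(1-\frac34\beta_k\Big)B_k^++\beta_k\big(2\rho(T_k)+O(k^{-1/2})\big).
$$
Unrolling this recursion gives
$$
B_K^+=O\Big(K^{-3/4}\Big[1+\sum_{k=1}^Kk^{-1/4}\big(\rho(T_k)+k^{-1/2}\big)\Big]\Big).
$$
The right-hand side tends to zero because $\rho(T_k)\to0$. Under (23) it is $O(K^{-1/2})$.

It remains to return to $x_K^*$. Smoothness and (4) give $s_KG_K\le\frac13\mathbb EV(x_K^*,\hat x)$. By (5) and (10),
$$
\mathbb EV(x_K^*,\hat x)\le2B_K+s_KG_K+O(K^{-1}).
$$
Hence $\mathbb EV(x_K^*,\hat x)\le3B_K^++O(K^{-1})$, which proves both assertions. ∎

## References

1. L. Zhang, H. Chen, H. Wang, H. Zhang. Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348 (2026).
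2. P. L. Combettes. Inconsistent signal feasibility problems: least-squares solutions in a product space. *IEEE Trans. Signal Process.* 42 (1994).
3. I. Necoara, P. Richtárik, A. Patrascu. Randomized projection methods for convex feasibility: conditioning and convergence rates. *SIAM J. Optim.* 29 (2019).
4. D. A. Lorenz, F. Schöpfer, S. Wenger. The linearized Bregman method via split feasibility problems: analysis and generalizations. *SIAM J. Imaging Sci.* 7 (2014).
5. N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS (2021).
6. R. D'Orazio, N. Loizou, I. Laradji, I. Mitliagkas. Stochastic mirror descent: convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. *TMLR* (2023).
7. A. Orvieto, S. Lacoste-Julien, N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. NeurIPS (2022).
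8. H. H. Bauschke, T. T. Tung. On the boundedness of the sequence generated by minibatch stochastic gradient descent. arXiv:2506.23303 (2025).
9. J. Zhang, Q. Shi, Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668 (2026).
10. K. K. T. Vaidyan, A. Alacaoglu, M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334 (2026).
11. K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS (2020).
12. J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML (2023).
13. Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005 (2026); see also arXiv:2611.07406.
14. J. Qiu, L. Mei, J. Zhang. Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042 (2026).
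15. R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. ICML (2021).
16. S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR (2024).
17. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. NeurIPS (2024).
18. J. Hu, V. Doshi, D. Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. ICLR (2024).
19. H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27 (2017).
20. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).
21. Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531 (2023).
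22. B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73 (1967).
23. M. Amini, F. Yousefian. An iterative regularized mirror descent method for ill-posed nondifferentiable stochastic optimization. Preprint (2019).
24. S. Kassing, S. Weissmann, L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. Preprint (2025).
25. H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (1971).
26. F. Schöpfer, D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. *Math. Program.* 173 (2019).
27. E. N. Epperly, G. Goldshlager, R. J. Webber. Randomized Kaczmarz with tail averaging. Preprint (2024).
28. F. Schöpfer, D. A. Lorenz, L. Tondji, M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. *Linear Algebra Appl.* 652 (2022).
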